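\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Two Random Circulant Multipliers Reduce the Worst-Case Growth in
Gaussian Elimination from Exponential to Root-Exponential: Proofs and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single random circulant multiplier can leave exponential growth in Gaussian
elimination with no pivoting. We ask what a second multiplier, applied from the
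other side, gains in the worst case. For independent random unitary circulant
multipliers and every $n\times n$ input with condition number $\kappa\le e^n$, we
prove that the growth factor is at most $\exp(C\sqrt{n\log(n\kappa)})$ with a
probability close to 1. The bound covers block elimination as well. We then
construct real inputs on which the growth factor is likely to exceed
$\exp(c\sqrt{n\log\kappa})$, even for $\kappa$ arbitrarily close to 1.
The two exponents agree up to a constant factor when
$n^{\varepsilon}\le\kappa\le e^{cn}$, and up to a factor of order $\sqrt{\log n}$
when $\kappa>1$ is fixed. Similar results hold for complex Gaussian circulant
multipliers. Both bounds come from the convexity of the mean logarithm of a
leading minor as a function of a diagonal scaling.
\end{abstract}

\section{Introduction}

\subsection{Overview}

We write {\em GENP} for Gaussian elimination with no pivoting. We apply it to a
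product $FAH$, where $A$ is an $n\times n$ input with condition number $\kappa$,
and $F$ and $H$ are independent random unitary circulant matrices. We prove that
the growth in the elimination is likely to be
\begin{itemize}
\item at most $\exp(C\sqrt{n\log(n\kappa)})$ for {\em every} input
(Theorem \ref{thup} and Corollary \ref{coup}), and
\item at least $\exp(c\sqrt{n\log\kappa})$ for some real inputs, which can be
nearly orthogonal (Theorem \ref{thlow}).
\end{itemize}
Here $c$ and $C$ are positive absolute constants. Thus, for well-conditioned
inputs, the worst-case number of digits consumed by growth drops from at least
order $n$ with one multiplier to $n^{1/2+o(1)}$ with two, and no further.

The next subsections give the background and the ideas of the proofs.

\subsection{GENP with one and with two circulant multipliers}

Pan, Qian and Yan \cite{PQY} showed that a dense Gaussian multiplier is likely
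to make all leading blocks of a well-conditioned matrix well-conditioned, which
is what GENP and block elimination require. Circulant multipliers did equally
well in most of their tests. They use only $n$ random parameters, can be applied
in $O(n^2\log n)$ flops, and preserve Toeplitz-like structure.

The same paper found a hard input, the matrix of the discrete Fourier transform
(DFT). A circulant post-multiplier merely scales its rows, and its leading block
of order $n/2$ has an exponentially large inverse \cite{P16}, \cite{B22}. As a
possible remedy, \cite[Remark 6.1]{PQY} proposes multiplying from both sides.
No hard input for this remedy and no analysis of it were given there.

The remedy was posed as one that either works or fails. We ask instead how large
its worst case is, and the answer lies strictly between polynomial and exponential.
Our main result is the upper bound. It assumes nothing about the input beyond its
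condition number. We know of no earlier bound $\exp(o(n))$, valid for all
well-conditioned inputs, for any multipliers of bounded displacement rank.

\subsection{Leading minors as polynomials in the random eigenvalues}

A leading minor of $FAH$ is a polynomial of degree at most 1 in each eigenvalue
of $F$ and of $H$. Its largest coefficient determines its typical size up to a
factor of $2^n$. Used directly, such an estimate only gives exponential bounds.

We get past this in three steps. First, the Vandermonde structure of the DFT
matrix shows that the numerators in Cramer's rule come from the {\em same}
polynomial with rescaled variables. Second, the mean logarithm of the polynomial
is convex in the logarithms of the scaling factors. So we can magnify the
rescaling by a factor $t$ of about $\sqrt n$, estimate crudely, and divide the
error by $t$. Third, the largest coefficient corresponds to two sets of roots of
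unity, and we prove that maximality keeps their logarithmic potential nearly flat.

The hard inputs use the same convexity in the opposite direction. In the Fourier
basis they are permutation matrices with slightly unequal weights.

\subsection{Related works}

Structured preprocessing from both sides goes back to \cite{KS91} in exact
arithmetic and to \cite{P95} in numerical computations. For butterfly multipliers
see \cite{PT23}. Polynomial growth bounds are known for dense Haar multipliers
\cite{DGR23}, with the optimal exponent in \cite{U26}. The work closest to ours
is \cite{PQY} and its sequel \cite{PZ17}. The sequel proves that one Gaussian
circulant multiplier avoids division by 0 with probability 1, and that it is
numerically unsafe for some inputs.

We borrow several tools. The mean logarithm of a polynomial and its convexity are
due to Mahler \cite{M62} and Ronkin (see \cite{PR04}). Submatrices of locally
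maximal volume are standard in rank-revealing factorizations \cite{P00},
\cite{GT01}, \cite{DGTY}. The operator of Section \ref{spot} is classical
\cite{CP79}, and our use of its level sets follows the method of De Giorgi and
Stampacchia \cite{S65}. The weights in our hard inputs were suggested by the
imaginary gauge transformation of Hatano and Nelson \cite{HN96}.

\subsection{Organization of the paper}

Section \ref{sdef} fixes notation. Section \ref{sgenp} reduces the study of GENP
to ratios of polynomials. Section \ref{sdet} contains our deterministic
estimates. We prove the upper bound in Section \ref{sup} and the lower bound in
Section \ref{slow}, and extend them to other multipliers in Section \ref{sext}.
Section \ref{sconcl} lists what remains open. The Appendix proves a
concentration inequality.

\section{Some definitions}\label{sdef}

All matrices are complex unless stated otherwise, and $n\ge4$. The letters $c$
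and $C$ denote positive absolute constants that may change from line to line.
Numbered constants are fixed. Logarithms are natural.

$\|M\|$ is the spectral norm, $\kappa(M)=\|M\|\,\|M^{-1}\|$, and $M^*$ is the
Hermitian transpose. $\Id$ is an identity matrix.

Rows and columns are indexed by $\mathbb Z_n=\{0,\dots,n-1\}$, and $|x|_n$ is the
distance from $x$ to the nearest multiple of $n$. $M[I,J]$ is the submatrix with
row set $I$ and column set $J$, and $M[I]$ consists of the rows in $I$. $M^{(k)}$
is the leading $k\times k$ block. A matrix is {\em strongly nonsingular} if all
these blocks are nonsingular.

We treat vectors as functions on $\mathbb Z_n$. We write
$f(I)=\sum_{i\in I}f(i)$, $f^I=\prod_{i\in I}f(i)$, and $\osc f=\max f-\min f$.
Products, powers and exponentials of vectors are entrywise. $1_I$ is the indicator
of $I$, $I^c$ is its complement, and $\delta_x=1_{\{x\}}$.

Let $z_x=\exp(2\pi x\sqrt{-1}/n)$. The DFT matrix
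$\Phi=n^{-1/2}(z_x^y)_{x,y}$ is unitary and symmetric. The circulant matrices are
the products $\Phi D\Phi^*$ with $D$ diagonal, and equally the products
$\Phi^*D\Phi$.

\begin{definition}
A circulant matrix is {\em random unitary} if the diagonal entries of $D$ are
independent and uniform on the unit circle (cf.\ \cite[Example 6.2]{PQY}).
It is {\em complex Gaussian} if they are independent standard complex normal
variables.
\end{definition}

\begin{definition}
For a strongly nonsingular $n\times n$ matrix $M$, write
$$\gamma(M)=\max_{1\le k\le n}\|(M^{(k)})^{-1}\|\,/\,\|M^{-1}\|.$$
The {\em growth factor} $\gr(M)$ is the largest modulus of an entry of $M$ or of
a Schur complement of a leading block of $M$, divided by the largest modulus of
an entry of $M$.
\end{definition}

\section{GENP, leading blocks, and their determinants}\label{sgenp}

The quantities $\gamma$ and $\gr$ are equivalent for our purposes.

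\begin{theorem}\label{thgr}
If $M$ is strongly nonsingular, $\kappa=\kappa(M)$ and $\gamma=\gamma(M)$, then
$$\frac{\gamma-1}{n\kappa}\le\gr(M)\le n(1+\kappa\gamma).$$
\end{theorem}
\begin{proof}
Partition $M$ and $W=M^{-1}$ into $2\times2$ blocks with $M_{11}=M^{(k)}$. The
Schur complement $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$ satisfies
$\|S\|\le\|M\|(1+\kappa\gamma)$. The identity $M_{11}^{-1}=W_{11}-W_{12}SW_{21}$
gives $\|M_{11}^{-1}\|/\|W\|\le1+\|W\|\,\|S\|$. It remains to compare spectral
norms with largest entries.
\end{proof}

Now write
$$F=\Phi D\Phi^*,\quad H=\Phi^*D'\Phi,\quad D=\diag(d),\quad D'=\diag(d'),
\quad B=\Phi^*A\Phi^*.$$
The matrices $A$ and $B$ have the same singular values. Fix $k$, $1\le k<n$, and
let $V$ consist of the first $k$ columns of $\Phi$. Then
\begin{equation}\label{eqblock}
(FAH)^{(k)}=V^TDBD'V.
\end{equation}
By the Cauchy--Binet formula, the determinant of this block is
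\begin{equation}\label{eqp}
p(d,d')=\sum_{|I|=|J|=k}c_{I,J}\,d^I(d')^J,\qquad
c_{I,J}=v_I\,\det B[I,J]\,v_J,
\end{equation}
where
\begin{equation}\label{eqvand}
v_I=\det V[I]=n^{-k/2}\prod_{i,j\in I,\ i<j}(z_j-z_i)\ne0.
\end{equation}
The polynomial $p$ is {\em multi-affine}, that is, of degree at most 1 in each
variable. It is nonzero if $A$ is nonsingular.

\begin{theorem}\label{thcramer}
For $x,y\in\mathbb Z_n$ put $w_i=(z_x-z_i)/(z_y-z_i)$ for $i\ne y$, put $w_y=1$,
and define the multi-affine polynomial
$$q_{x,y}(d,d')=\frac{\partial p}{\partial d_y}(wd,d').$$
If $A$ is nonsingular, $H$ is unitary, and $p(d,d')\ne0$, then
$$\|((FAH)^{(k)})^{-1}\|\le n\,\|A^{-1}\|\,
\max_{x,y}\frac{|q_{x,y}(d,d')|}{|p(d,d')|}.$$
\end{theorem}
\begin{proof}
Write $U=BD'V$, $N=V^TDU$ and $Z=UN^{-1}V^T$. The rows of $V^T$ are orthonormal,
and $\|U\xi\|\ge\|\xi\|/\|A^{-1}\|$ for all $\xi$. Hence
$\|N^{-1}\|\le\|A^{-1}\|\,\|Z\|$. So it suffices to prove that $pZ_{y,x}=q_{x,y}$.

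Let $U_i$ and $V_i$ denote the rows of $U$ and $V$. Then
$pZ_{y,x}=U_y\adj(N)V_x^T$ is the coefficient of $s$ in the determinant of
$$N+sV_x^TU_y=\sum_{i\ne y}d_iV_i^TU_i+(d_yV_y+sV_x)^TU_y.$$
By the Cauchy--Binet formula this coefficient equals
$\sum_{I\ni y}\tilde v_I\,d^{I\setminus\{y\}}\det U[I]$. Here $\tilde v_I$ is the
determinant of $V[I]$ with the row $V_y$ replaced by $V_x$. Formula
(\ref{eqvand}) gives $\tilde v_I=v_Iw^{I\setminus\{y\}}$, and the claim follows.
\end{proof}

\section{The largest term of a leading minor (deterministic estimates)}\label{sdet}

The goal of this section is Theorem \ref{thmax}, which describes the largest
coefficient of (\ref{eqp}) after a rescaling of the variables.

\subsection{A discrete logarithmic potential}\label{spot}

For $x\ne0$ let $K(x)=(n\sin(\pi x/n))^{-2}$. Then $K(x)\ge n^{-2}$ and
$K(x)\ge(\pi|x|_n)^{-2}$. Define
$$(\Lambda f)(x)=\sum_{y\ne x}K(x-y)(f(x)-f(y)),\qquad
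g(x)=\sum_{m=1}^{n-1}\frac{\cos(2\pi mx/n)}{m}.$$

\begin{lemma}\label{legreen}
We have $\Lambda g=\delta_0-1/n$ and $|g|\le1+\log n$. Moreover
$$\big|\,g(x)+\log|1-z_x|\,\big|\le\frac1{2|x|_n}\quad\text{for }x\ne0,$$
and these errors sum to at most $1+\log n$.
\end{lemma}
\begin{proof}
For $0<m<n$, the function $x\mapsto z_x^m$ is an eigenvector of $\Lambda$. By
Parseval's identity its eigenvalue is
$$\frac2{n^2}\sum_{y\ne0}\Big|\sum_{j=0}^{m-1}z_y^j\Big|^2=\frac{2m(n-m)}{n^2}.$$
Also $g(x)=\sum_{m=1}^{n-1}\frac{n}{2m(n-m)}z_x^m$. This proves the first claim,
and the second is immediate. Finally,
$-\log|1-z_x|=\sum_{m\ge1}\cos(2\pi mx/n)/m$. By summation by parts, the terms with
$m\ge n$ contribute at most $1/(n|\sin(\pi x/n)|)\le1/(2|x|_n)$ in modulus.
\end{proof}

The {\em potential} of a $k$-set $I$ is $u_I(x)=-\sum_{i\in I}g(x-i)$. With
$\rho=k/n$ it satisfies
\begin{equation}\label{eqpois}
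\Lambda u_I=\rho-1_I.
\end{equation}

\begin{lemma}\label{leexch}
If $I'$ is obtained from $I$ by replacing $i\in I$ with $i'\notin I$, then
$$\big|\log|v_{I'}/v_I|-u_I(i')+u_I(i)\big|\le4(1+\log n).$$
\end{lemma}
\begin{proof}
By (\ref{eqvand}), $\log|v_{I'}/v_I|$ is the difference of the sums
$\sum_{j\in I\setminus\{i\}}\log|z_x-z_j|$ at $x=i'$ and $x=i$. By Lemma
\ref{legreen}, each sum is within $2(1+\log n)$ of $u_I(x)$.
\end{proof}

For a real vector $a$ and a level set $S_\lambda=\{x:a(x)>\lambda\}$, define the
{\em flux}
\begin{equation}\label{eqflux}
\varphi_a(\lambda)=\sum_{x\in S_\lambda}(\Lambda a)(x)
=\sum_{x\in S_\lambda,\ y\notin S_\lambda}K(x-y)(a(x)-a(y))\ge0.
\end{equation}

\begin{lemma}\label{leosc}
Let $t\ge0$ and $\Delta>0$. Suppose that for all real $\lambda$,
$$\varphi_a(\lambda)\le t+\min\{|S_\lambda|,\ n-|S_\lambda|,\
|S_\lambda\setminus S_{\lambda+2\Delta}|\}.$$
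Then $\osc a\le C(t\log n+\sqrt{n\Delta})$.
\end{lemma}
\begin{proof}
Sort the values of $a$ as $a_1\ge\dots\ge a_n$. Let $m_0$ be the largest power of
2 not exceeding $n/4$. Split $a_1-a_n$ into gaps $G=a_i-a_j$, where $(i,j)$ runs
over the pairs
$$(r,2r)\ \text{ and }\ (n+1-2r,\,n+1-r)\ \text{ for }r=1,2,4,\dots,m_0/2,$$
and the middle pair $(m_0,n+1-m_0)$. Fix a pair with $G>0$ and put
$m=\min\{j,n+1-i\}$. Thus $m=2r$, except that $m\le n$ for the middle pair.

Let $X$ be the set of points carrying $a_1,\dots,a_i$, and $Y$ the set carrying
$a_j,\dots,a_n$. We claim that
$$\sum_{x\in X,\,y\in Y}K(x-y)\ge1/64.$$
For the middle pair this follows from $|X|,|Y|>n/8$ and $K\ge n^{-2}$. For
$(i,j)=(r,2r)$, fewer than $2r$ points lie outside $Y$. So at least $2r$ of the
$4r$ points at distance $1,\dots,2r$ from a given $x\in X$ lie in $Y$, and the sum
is at least $r\cdot2r/(2\pi r)^2>1/64$. The remaining pairs are symmetric.

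For $a_j\le\lambda<a_i$, the set $S_\lambda$ contains $X$ and misses $Y$. Hence
$\varphi_a(\lambda)\ge G/64$, and the hypothesis gives $G/64\le t+m$.

Suppose also that $G\ge4\Delta$. Then the open interval $(a_j,a_i)$ contains at
least $G/(4\Delta)$ disjoint intervals $(\lambda,\lambda+2\Delta]$. At most $m$ of
the sorted values lie in $(a_j,a_i)$, so one of these intervals contains at most
$4\Delta m/G$ of them. Hence $G/64\le t+4\Delta m/G$.

We conclude that $G\le C(t+\sqrt{m\Delta})$ in all cases. Indeed, for $m\le\Delta$
use the first bound. For $m>\Delta$ use either $G<4\Delta$ or the second bound.
Summing over the pairs proves the lemma.
\end{proof}

\subsection{Submatrices of locally maximal volume}

The next lemma is the only step of the upper bound that uses the condition number
of the input.

\begin{lemma}\label{levol}
Let $B$ be nonsingular, let $a$ and $b$ be real vectors, and put
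$\widetilde B=\diag(e^a)B\diag(e^{-b})$. Let $I$ and $J$ be $k$-sets with
$\det B[I,J]\ne0$, and let $\Gamma\ge1$. Suppose that
$$|\det\widetilde B[I',J']|\le\Gamma\,|\det\widetilde B[I,J]|$$
for all $k$-sets with $|I'\setminus I|\le1$ and $|J'\setminus J|\le1$. Put
$\Delta=\log(2n\Gamma^2\kappa(B))$. Then we can add a constant to $b$ so that, for
all real $\lambda$,
\begin{align}
|I\cap\{a>\lambda\}|&\ge|J\cap\{b>\lambda+\Delta\}|,\label{eqc1}\\
|J^c\cap\{b>\lambda\}|&\ge|I^c\cap\{a>\lambda+\Delta\}|.\label{eqc2}
\end{align}
\end{lemma}
\begin{proof}
Scale $B$ so that $\|B^{-1}\|=1$ and $\|B\|=\kappa(B)$. Write
$$P=\widetilde B[I,J],\quad Q=\widetilde B[I,J^c],\quad R=\widetilde B[I^c,J],
\quad S=\widetilde B[I^c,J^c]-RP^{-1}Q.$$
By Cramer's rule, exchanging one row or one column of $P$ multiplies its
determinant, up to sign, by an entry of $RP^{-1}$ or of $P^{-1}Q$. So all these
entries are at most $\Gamma$ in modulus.

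Exchanging both row $i$ for $i'$ and column $j$ for $j'$ multiplies the
determinant, up to sign, by
$$(RP^{-1})_{i',i}(P^{-1}Q)_{j,j'}+(P^{-1})_{j,i}S_{i',j'}.$$
To see this, border $P$ with row $i'$ and column $j'$, and read off the cofactor
of the entry $(i,j)$ from the block inversion formula (by continuity if
$S_{i',j'}=0$). Hence $|(P^{-1})_{j,i}S_{i',j'}|\le2\Gamma^2$ for all indices.

Adding a constant to $b$ multiplies $\widetilde B$ by a scalar and preserves all
these bounds. Choose the constant so that the largest entry of $P^{-1}$ has
modulus 1. Then $P^{-1}$, $P^{-1}Q$, $RP^{-1}$ and $S$ have norms at most
$2n\Gamma^2$.

Let $\xi=B\eta$, $\tilde\xi=e^a\xi$ and $\tilde\eta=e^b\eta$. Then
$\tilde\xi=\widetilde B\tilde\eta$, that is,
\begin{equation}\label{eqpiv}
\tilde\eta_J=P^{-1}\tilde\xi_I-P^{-1}Q\tilde\eta_{J^c},\qquad
\tilde\xi_{I^c}=RP^{-1}\tilde\xi_I+S\tilde\eta_{J^c}.
\end{equation}
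If (\ref{eqc1}) fails, then there is a vector $\eta\ne0$, supported on
$J\cap\{b>\lambda+\Delta\}$, for which $\xi$ vanishes on $I\cap\{a>\lambda\}$. The
first equation of (\ref{eqpiv}) gives the contradiction
$$e^{\lambda+\Delta}\|\eta\|<\|\tilde\eta_J\|\le2n\Gamma^2e^\lambda\|\xi\|
\le e^{\lambda+\Delta}\|\eta\|.$$
If (\ref{eqc2}) fails, then there is a vector $\xi\ne0$, supported on
$I^c\cap\{a>\lambda+\Delta\}$, for which $\eta$ vanishes on
$J^c\cap\{b>\lambda\}$. The second equation gives the contradiction
$$e^{\lambda+\Delta}\|\xi\|<\|\tilde\xi_{I^c}\|\le2n\Gamma^2e^\lambda\|\eta\|
\le e^{\lambda+\Delta}\|\xi\|.\qedhere$$
\end{proof}

\subsection{The potential of the largest term}

For distinct $x,y\in\mathbb Z_n$, define the vector
\begin{equation}\label{eqh}
h(i)=g(i-y)-g(i-x).
\end{equation}

\begin{theorem}\label{thmax}
Let $A$ be nonsingular, $\kappa=\kappa(A)$, and $t\ge0$. If a pair of $k$-sets
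$(I,J)$ maximizes $|c_{I,J}|e^{th(I)}$, then
$$h(I)\le C\big(t\log n+\sqrt{n\log(n\kappa)}\big).$$
\end{theorem}
\begin{proof}
Put $a=u_I+th$ and $b=-u_J$. By maximality and Lemma \ref{leexch}, applied to $I$
and to $J$, the hypothesis of Lemma \ref{levol} holds with $\Gamma=(en)^8$. So,
after adding a constant to $b$, we have (\ref{eqc1}) and (\ref{eqc2}) with
$\Delta\le C\log(n\kappa)$.

Fix $\lambda$ and write $S_\lambda=\{a>\lambda\}$ and $T=\{b>\lambda+\Delta\}$. By
(\ref{eqpois}), $\Lambda b=1_J-\rho$. The flux of $b$ is nonnegative, and so
$|J\cap T|\ge\rho|T|$. Equivalently,
\begin{equation}\label{eqbal}
(1-\rho)|J\cap T|\ge\rho|J^c\cap T|.
\end{equation}
Apply (\ref{eqc1}) to the left side. Apply (\ref{eqc2}), at the level
$\lambda+\Delta$, to the right side. We obtain
\begin{equation}\label{eqstar}
(1-\rho)|I\cap S_\lambda|\ge\rho|I^c\cap S_{\lambda+2\Delta}|.
\end{equation}

Next, $\Lambda a=\rho-1_I+t(\delta_y-\delta_x)$. Therefore
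$$\varphi_a(\lambda)\le t+\rho|I^c\cap S_\lambda|-(1-\rho)|I\cap S_\lambda|
\le t+|S_\lambda\setminus S_{\lambda+2\Delta}|,$$
where the second inequality uses (\ref{eqstar}). The vector $\rho-1_I$ has sum 0
and entries in $[-1,1]$, and so also
$\varphi_a(\lambda)\le t+\min\{|S_\lambda|,n-|S_\lambda|\}$.

Lemma \ref{leosc} now bounds $\osc a$. Finally,
$$h(I)=u_I(x)-u_I(y)\le\osc a+t\osc h,$$
and $\osc h\le4(1+\log n)$.
\end{proof}

\begin{remark}
Inequality (\ref{eqbal}) is what the second multiplier contributes. With one
multiplier, $J$ is prescribed rather than optimized, and nothing replaces
(\ref{eqbal}). For the DFT input the only nonzero term then comes from an arc of
the circle, whose potential oscillates by order $n$ when $k=n/2$.
\end{remark}

\section{Benefits of using two random circulant multipliers for GENP and block
Gaussian elimination}\label{sup}

\subsection{The mean logarithm of a multi-affine polynomial}

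Let $p$ be a multi-affine polynomial in $m$ variables. Let $\zeta$ be a vector of
$m$ independent variables, uniform on the unit circle. Write
$$\mu(p)=\E\log|p(\zeta)|,\qquad R_p(f)=\E\log|p(e^f\zeta)|
\quad\text{for }f\in\mathbb R^m,$$
with $\mu(0)=-\infty$. Multiplying the variables by constants of modulus 1 does
not change $\mu$. The following properties are classical \cite{M62}, \cite{PR04}.

\begin{theorem}\label{thmu}
Let $p\ne0$ be multi-affine.

(i) Differentiating $p$ in a variable, or setting a variable to 0, does not
increase $\mu(p)$.

(ii) If $p$ has at most $\nu$ terms and $c_{\max}$ is the largest modulus of its
coefficients, then $\log c_{\max}\le\mu(p)\le\log c_{\max}+\frac12\log\nu$.

(iii) The function $R_p$ is convex, and $|R_p(f)-R_p(f')|\le\|f-f'\|_1$.
\end{theorem}
\begin{proof}
Jensen's formula gives
\begin{equation}\label{eqjen}
\E\log|\alpha\zeta_i+\beta|=\log\max\{|\alpha|,|\beta|\}.
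\end{equation}
Applied in one variable at a time, it proves (i), the lower bound in (ii), and the
Lipschitz bound in (iii). The upper bound in (ii) follows from
$\mu(p)\le\frac12\log\E|p(\zeta)|^2$. For real $f$ and $f'$, the function
$\lambda\mapsto\E\log|p(e^{f+\lambda f'}\zeta)|$ is subharmonic in the complex
plane and depends only on the real part of $\lambda$. Hence it is convex on the
real line.
\end{proof}

We prove the next result in the Appendix.

\begin{theorem}\label{thconc}
For a nonzero multi-affine polynomial $p$ in $m$ variables and $s>0$,
$${\rm Probability}\{\,|\log|p(\zeta)|-\mu(p)|\ge s\,\}
\le2\exp(-c\min\{s^2/m,\,s\}).$$
\end{theorem}

\subsection{Supporting GENP with two random unitary circulant multipliers}

We return to the polynomials $p$ and $q_{x,y}$ of Section \ref{sgenp}, in $2n$
variables.

\begin{lemma}\label{lemean}
If $A$ is nonsingular and $\kappa=\kappa(A)$, then for all $x$ and $y$,
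$$\mu(q_{x,y})\le\mu(p)+C\sqrt{n\log(n\kappa)}.$$
\end{lemma}
\begin{proof}
For $x=y$ we have $q_{x,y}=\partial p/\partial d_y$, and Theorem \ref{thmu}(i)
applies. Let $x\ne y$. For $f\in\mathbb R^n$ write $R(f)=\E\log|p(e^fd,d')|$.

Put $f(i)=\log|w_i|$ for $i\ne x$, and $f(x)=0$. Recall that $w_x=0$ and $w_y=1$.
Up to rotations of the variables, $q_{x,y}$ is obtained from $p(e^fd,d')$ by
differentiating in $d_y$ and setting $d_x=0$. Hence $\mu(q_{x,y})\le R(f)$. By
Lemma \ref{legreen}, the vector $h$ of (\ref{eqh}) satisfies
$\|f-h\|_1\le C\log n$. So
$$\mu(q_{x,y})\le R(h)+C\log n.$$

Put $t=\sqrt{n/\log n}\ge1$, and let $(I,J)$ maximize $|c_{I,J}|e^{th(I)}$. The
polynomial $p$ has at most $4^n$ terms. Theorem \ref{thmu}(ii) gives
$$R(0)\ge\log|c_{I,J}|,\qquad R(th)\le\log|c_{I,J}|+th(I)+n\log2.$$
By convexity,
$$R(h)-R(0)\le\frac{R(th)-R(0)}t\le h(I)+\frac{n\log2}t.$$
Apply Theorem \ref{thmax}, and note that $t\log n=n/t=\sqrt{n\log n}$.
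\end{proof}

\begin{theorem}\label{thup}
Let $A$ be any nonsingular $n\times n$ matrix, $\kappa=\kappa(A)$, and
$e^{-n}\le\delta<1$. Let $F$ and $H$ be independent random unitary circulant
matrices. Then $FAH$ is strongly nonsingular with probability 1, and with a
probability at least $1-\delta$,
$$\gamma(FAH)\le\exp\Big(C\sqrt{n\log(n\kappa/\delta)}\Big).$$
\end{theorem}
\begin{proof}
A nonzero polynomial vanishes on the torus with probability 0, which proves the
first claim. For $k=1,\dots,n-1$ there are at most $2n^3$ nonzero polynomials $p$
and $q_{x,y}$ in total. Apply Theorem \ref{thconc} to each of them with
$s=C\sqrt{n\log(n/\delta)}$. With a probability at least $1-\delta$, the logarithm
of the modulus of each is within $s$ of its mean. Then Lemma \ref{lemean} gives
$$|q_{x,y}/p|\le\exp\big(C\sqrt{n\log(n\kappa)}+2s\big)$$
for all $k$, $x$ and $y$. It remains to apply Theorem \ref{thcramer} and the
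equation $\|(FAH)^{-1}\|=\|A^{-1}\|$.
\end{proof}

\begin{corollary}\label{coup}
Keep these assumptions, scale $A$ so that $\|A\|=1$, and let $\kappa\le e^n$.
With a probability at least $1-\delta$, the following are all at most
$\exp(C\sqrt{n\log(n\kappa/\delta)})$:

(i) the growth factor $\gr(FAH)$;

(ii) the norms of all pivot blocks and of their inverses, in every block Gaussian
elimination with no pivoting applied to $FAH$.
\end{corollary}
\begin{proof}
Note that $\log\kappa\le\sqrt{n\log\kappa}$. Part (i) follows from Theorems
\ref{thgr} and \ref{thup}. For part (ii), each pivot block is a leading block of
$FAH$ or of a Schur complement in it, and so has norm at most $1+\kappa\gamma$. Its
inverse is a trailing block of the inverse of a leading block of $FAH$, and so has
norm at most $\kappa\gamma$ (cf.\ \cite[Theorem 3.2]{PQY}).
\end{proof}

\section{Hard inputs that are nearly orthogonal}\label{slow}

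In this section $n$ is large and even, $k=n/2$, and $J$ is the set of even
residues. The matrices $\sqrt2\,V[J]$ and $\sqrt2\,V[J^c]$ are unitary, and so
$|v_J|=2^{-k/2}$. Put
$$\omega(x)=1-z_x/2,\qquad
f(x)=\log|\omega(x)|=\tfrac12\log\big(\tfrac54-\cos\tfrac{2\pi x}n\big).$$
The function $f$ is even and increases on $[0,n/2]$. Differentiation shows that
$|f(x)-f(y)|\le4\pi|x-y|_n/(3n)$.

\subsection{A family of weighted permutations}

\begin{example}\label{exhard}
Fix an integer $\ell$, $1\le\ell\le n/64$. Let $X_+$ be an arithmetic progression
of $\ell$ even integers in $[n/16,n/8]$. Let $Y_+$ be an arithmetic progression of
$\ell$ odd integers in $[3n/8,7n/16]$. In both take the step
$2\lfloor n/(64\ell)\rfloor\ge n/(64\ell)$. Put
$$X=X_+\cup(-X_+),\qquad Y=Y_+\cup(-Y_+),\qquad I=(J\setminus X)\cup Y.$$
On the range $0<x<n/2$, let $\sigma$ map $I$ onto $J$ and $I^c$ onto $J^c$, in
increasing order. Extend $\sigma$ to a permutation of $\mathbb Z_n$ by
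$\sigma(-x)=-\sigma(x)$, fixing $0$ and $n/2$. Let $\Pi$ have ones in the positions
$(x,\sigma(x))$ and zeros elsewhere. For $\tau\ge0$ define
$$B_\tau=\diag(e^{\tau f})\,\Pi\,\diag(e^{-\tau f}),\qquad
A_\tau=\Phi B_\tau\Phi.$$
\end{example}

The matrix $B_\tau$ is real and is invariant under $(x,y)\mapsto(-x,-y)$. Hence
$A_\tau$ is real.

On every interval $(0,x]$ with $x<n/2$, the numbers of elements of $I$ and of $J$
differ by at most $\ell$. The same holds for their complements. Therefore
$|x-\sigma(x)|_n\le2\ell+1\le3\ell$. The singular values of $B_\tau$ are the
numbers $\exp(\tau(f(x)-f(\sigma(x))))$, and so
\begin{equation}\label{eqkap}
\kappa(A_\tau)\le\exp(8\pi\tau\ell/n).
\end{equation}

Let $p_\tau$ be the polynomial (\ref{eqp}) of the input $A_\tau$, and write
$\Psi(\tau)=\mu(p_\tau)$. Since $p_\tau(d,d')=p_0(e^{\tau f}d,e^{-\tau f}d')$, the
function $\Psi$ is convex by Theorem \ref{thmu}(iii).

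\begin{lemma}\label{leslope}
There is an absolute constant $C_1$ such that, for all $\tau\ge0$,
$$\Psi(\tau)-\Psi(0)\ge\tau\ell-C_1(\ell^2+\ell\log n).$$
\end{lemma}
\begin{proof}
First we bound $\Psi(\tau)$ from below. The coefficient of $d^I(d')^J$ in $p_\tau$
has modulus $|v_Iv_J|e^{\tau(f(I)-f(J))}$. Here
$$f(I)-f(J)=f(Y)-f(X)\ge\ell\log\frac{5/4+1/\sqrt2}{5/4-1/\sqrt2}\ge\ell.$$

The Lagrange polynomials of the nodes $z_x$, $x\in J$, are
$z_x(z^k-1)/(k(z-z_x))$, and $z_y^k=-1$ for odd $y$. Cramer's rule and Cauchy's
determinant formula give
$$\Big|\frac{v_I}{v_J}\Big|=\Big(\frac2k\Big)^{2\ell}\,
\frac{\prod_{\{x,x'\}\subset X}|z_x-z_{x'}|\
\prod_{\{y,y'\}\subset Y}|z_y-z_{y'}|}
{\prod_{x\in X,\,y\in Y}|z_x-z_y|},$$
where the products in the numerator run over pairs of distinct points.

The denominator is at most $2^{4\ell^2}$. In the numerator, two points from
opposite half circles are at distance at least $c$. The $i$th and $j$th points of
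one progression are at distance at least $c|i-j|/\ell$, and
$\prod_{i=0}^{j-1}((j-i)/\ell)=j!/\ell^j\ge e^{-\ell}$. So the numerator is at least
$e^{-C\ell^2}$. By Theorem \ref{thmu}(ii),
\begin{equation}\label{eqpsit}
\Psi(\tau)\ge-k\log2+\tau\ell-C(\ell^2+\ell\log n).
\end{equation}

Next we bound $\Psi(0)$ from above. For $\tau=0$ the block (\ref{eqblock}) equals
$$\sum_xd_xd'_{\sigma(x)}V_x^TV_{\sigma(x)}=(P+Q)/\sqrt2,\qquad
P=V[I]^TW_1,\quad Q=V[I^c]^TW_2,$$
where $W_1$ and $W_2$ are random unitary matrices. We have $PP^*+QQ^*=\Id$. So if
$s_1,\dots,s_k>0$ are the singular values of $P$, then those of $P^{-1}Q$ are
$\sqrt{1-s_j^2}/s_j$.

The joint law of $P$ and $Q$ is unchanged if we multiply $Q$ by an independent
variable $\zeta$, uniform on the unit circle. Let $\lambda_j$ be the eigenvalues of
$P^{-1}Q$. By (\ref{eqjen}) and Weyl's inequalities between products of eigenvalues
and of singular values \cite[Theorem 3.3.2]{HJ},
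\begin{align*}
\E_\zeta\log|\det(P+\zeta Q)|
&=\sum_j\log s_j+\sum_j\log\max\{1,|\lambda_j|\}\\
&\le\sum_j\log\max\Big\{s_j,\sqrt{1-s_j^2}\Big\}.
\end{align*}
The symmetric difference of $I$ and $J$ has $4\ell$ elements, and so
$PP^*-\frac12\Id$ has rank at most $4\ell$. Hence at least $k-4\ell$ terms of the
last sum equal $-\frac12\log2$, and the others are nonpositive. Therefore
$\Psi(0)\le-k\log2+2\ell\log2$. Combine this bound with (\ref{eqpsit}).
\end{proof}

\subsection{From the slope of the mean logarithm to a large inverse}

Multiplying $d$ by $\omega^s$ and $d'$ by $\omega^{-s}$ raises $\tau$ by $s$, up to
rotations of the variables. The next lemma shows that this is essentially a change
of rank $2s$.

\begin{lemma}\label{lerank}
Let $G$ be an $n\times n$ matrix for which $N=V^TGV$ is nonsingular, and let $s$ be
a positive integer. Then
$$\frac{|\det(V^T\diag(\omega^s)\,G\,\diag(\omega^{-s})V)|}{|\det N|}
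\le\big(11^s\,\|G\|\,\|N^{-1}\|\big)^{2s}.$$
\end{lemma}
\begin{proof}
Let $T_\pm$ be the lower triangular Toeplitz $k\times k$ matrix of multiplication
by the power series $(1-z/2)^{\pm s}$ modulo $z^k$. Then $T_-=T_+^{-1}$,
$\det T_\pm=1$, $\|T_+\|\le(3/2)^s$ and $\|T_-\|\le2^s$.

Multiply a polynomial of degree less than $k$ by $(1-z/2)^{s}$ or by
$(1-z/2)^{-s}$, and subtract the truncation of the product modulo $z^k$. The
remainder has the form $z^kr(z)$ or $z^kr(z)(1-z/2)^{-s}$, respectively, where
$\deg r<s$. Hence $\diag(\omega^{\pm s})V-VT_\pm$ has rank at most $s$.

Put $V_\pm=\diag(\omega^{\pm s})VT_\pm^{-1}$. Then $\|V_\pm\|\le3^s$, and $V_\pm-V$
has rank at most $s$. The determinant in the numerator equals that of
$V_+^TGV_-=N+E$, where $E$ has rank at most $2s$ and $\|E\|\le(9^s+1)\|G\|$. So the
ratio is
$$|\det(\Id+N^{-1}E)|\le\big(1+(9^s+1)\|G\|\,\|N^{-1}\|\big)^{2s}.$$
It remains to note that $\|G\|\,\|N^{-1}\|\ge1$.
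\end{proof}

\begin{theorem}\label{thlow}
There is an absolute constant $c_0>0$ with the following property. For every
sufficiently large even $n$ and every $\kappa$ with
$n^{-1/2}\le\log\kappa\le c_0n$, there is a real $n\times n$ matrix $A$ with
$\kappa(A)\le\kappa$ such that, for independent random unitary circulant matrices
$F$ and $H$,
$$\min\{\gamma(FAH),\ \gr(FAH)\}\ge\exp\big(c\sqrt{n\log\kappa}\big)$$
with a probability at least $1-4\exp(-cn\min\{1,\log^2\kappa\})$.
\end{theorem}
\begin{proof}
Fix $c_1\le1/64$ such that $2C_1c_1^2\le1/(32\pi)$, and assume $c_0\le1$. Put
$$\ell=\big\lfloor c_1\sqrt{n\log\kappa}\big\rfloor,\qquad
\tau=\frac{n\log\kappa}{8\pi\ell},\qquad s=\lfloor\ell/40\rfloor,\qquad A=A_\tau.$$
For large $n$ we have $\log n\le\ell\le n/64$ and $s\ge1$. By (\ref{eqkap}),
$\kappa(A)\le\kappa$. By Lemma \ref{leslope} and the choice of $c_1$,
\begin{equation}\label{eqslope}
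\Psi(\tau)-\Psi(0)\ge\tfrac34\tau\ell.
\end{equation}
We only use the weaker bound $\tau\ell/2$, which by convexity gives
$$\Psi(\tau+s)-\Psi(\tau)\ge s\ell/2.$$

The polynomial $\tilde p(d,d')=p_\tau(\omega^sd,\omega^{-s}d')$ has mean logarithm
$\Psi(\tau+s)$. Apply Theorem \ref{thconc} to $p_\tau$ and $\tilde p$ with the
deviation $s\ell/16\ge cn\log\kappa$. With the stated probability,
$$\log|\tilde p|-\log|p_\tau|\ge3s\ell/8.$$
Now apply Lemma \ref{lerank} to $G=DB_\tau D'$ and $N=(FAH)^{(k)}$. We obtain
$$\log(\|A\|\,\|N^{-1}\|)\ge3\ell/16-s\log11\ge\ell/8.$$
Hence $\gamma(FAH)\ge e^{\ell/8}/\kappa$, and Theorem \ref{thgr} gives
$\gr(FAH)\ge(e^{\ell/8}/\kappa-1)/(n\kappa)$.

Finally, $\log\kappa\le\sqrt{c_0}\sqrt{n\log\kappa}$ and $\log n=o(\ell)$. So the
factors $\kappa$ and $n$ are absorbed if $c_0$ is small enough.
\end{proof}

\begin{corollary}\label{cosharp}
Let $\mathcal G(n,\kappa)$ be the supremum of the median of $\log\gr(FAH)$ over all
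inputs with $\kappa(A)\le\kappa$, where $F$ and $H$ are independent random unitary
circulant matrices. Let $n\to\infty$ through even integers.

(i) For fixed $\varepsilon>0$, uniformly in $n^\varepsilon\le\kappa\le e^{c_0n}$,
$$\mathcal G(n,\kappa)=\Theta\big(\sqrt{n\log\kappa}\big).$$

(ii) For fixed $\kappa>1$,
$$c\sqrt{n\log\kappa}\le\mathcal G(n,\kappa)\le C\sqrt{n\log n}.$$
\end{corollary}
\begin{proof}
Combine Corollary \ref{coup} and Theorem \ref{thlow}.
\end{proof}

\begin{remark}
For $\kappa=1+n^{-1/3}$, the input of Theorem \ref{thlow} is within $O(n^{-1/3})$
of an orthogonal matrix. Its growth factor after preprocessing is still likely to
exceed $\exp(cn^{1/3})$.
\end{remark}

\section{Gaussian circulant multipliers, skew-circulant multipliers, and their
products}\label{sext}

\begin{corollary}
Let $F$ and $H$ be independent complex Gaussian circulant matrices.

(i) For every nonsingular $A$, with a probability $1-O(1/n)$,
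$$\gamma(FAH)\le\exp\big(C\sqrt{n\log(n\kappa(A))}\big).$$

(ii) The lower bounds of Theorem \ref{thlow} hold with a probability $1-O(1/n)$,
provided that also $\log\kappa\ge128\pi$.
\end{corollary}
\begin{proof}
Condition on the moduli of the $2n$ eigenvalues. Their arguments remain independent
and uniform. With a probability $1-O(1/n)$, all moduli lie in $[1/n,n]$. By
Chebyshev's inequality, with the same probability the absolute values of their
logarithms sum to at most $2n$, since each has mean less than 1 and finite
variance.

For (i), absorb the moduli into $B$. This multiplies $\kappa(A)$ by at most $n^4$,
and Theorem \ref{thup} applies with $\delta=1/n$.

For (ii), the moduli replace $\Psi$ by another convex function, which is within
$2n$ of $\Psi$ by Theorem \ref{thmu}(iii). Since $4n\le\tau\ell/4$, bound
(\ref{eqslope}) holds for the new function with $\frac12$ in place of $\frac34$. The
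rest of the proof of Theorem \ref{thlow} is unchanged, apart from powers of $n$
that come from the norms of $F^{\pm1}$ and $H^{\pm1}$.
\end{proof}

\begin{remark}
The upper bound also covers the two-sided products proposed in
\cite[Remark 6.1]{PQY}. Consider $FF_1AH_1H$, where the outer factors $F$ and $H$
are as above and the inner factors are nonsingular and independent of them. We
apply the bound to the input $F_1AH_1$. The outer factors may also be
skew-circulant. Indeed, skew-circulant matrices are the matrices
$\Theta^{-1}F\Theta$ for circulant $F$ and a fixed diagonal unitary $\Theta$, and
diagonal unitary scaling does not change the singular values of leading blocks.
\end{remark}

\section{Conclusions}\label{sconcl}

One random circulant multiplier can leave exponential growth in GENP. We proved
that two of them, with $2n$ random parameters in total, reduce the growth to
$\exp(O(\sqrt{n\log(n\kappa)}))$ for every input. We also proved that growth
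$\exp(c\sqrt{n\log\kappa})$ does occur. So the two-sided preprocessing suggested in
\cite{PQY} gives a guarantee for all inputs, but not a polynomial one.

Three questions remain. First, for fixed $\kappa$ our exponents differ by a factor
of order $\sqrt{\log n}$. Second, our hard inputs can be arbitrarily close to
orthogonal, but for exactly orthogonal inputs we only have the upper bound. Third,
the convexity in Theorem \ref{thmu} needs eigenvalues with independent uniform
arguments. Real circulant matrices have their nonreal eigenvalues in conjugate
pairs, so our proofs do not cover real multipliers, although they do cover all real
inputs.

\appendix
\section{Concentration of the logarithm of a multi-affine polynomial}

\begin{proof}[Proof of Theorem \ref{thconc}]
Let $\zeta_1$ be uniform on the unit circle, $0\le r\le1$, and
$Y=\log|1+r\zeta_1|$. Then $\E Y=0$ by (\ref{eqjen}). The bounds
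$|1+\zeta_1|/2\le|1+r\zeta_1|\le2$ give $\E e^{|Y|/2}\le C$, uniformly in $r$. For
$|\lambda|\le1/4$ we have $e^{\lambda Y}\le1+\lambda Y+C\lambda^2e^{|Y|/2}$, and so
\begin{equation}\label{eqmgf}
\E e^{\lambda Y}\le e^{C\lambda^2}.
\end{equation}

Put $L=\log|p(\zeta)|$. Let $Y_j$ be $L$ minus its average over $\zeta_j$ alone. For
almost all values of the other variables, $p=\alpha\zeta_j+\beta$ with
$(\alpha,\beta)\ne(0,0)$. Then $Y_j$ is distributed as $Y$ for some $r\in[0,1]$.

Let $\mathcal F_j$ be generated by $\zeta_1,\dots,\zeta_j$. The martingale
differences of $L$ are
$$L_j=\E[L\mid\mathcal F_j]-\E[L\mid\mathcal F_{j-1}]=\E[Y_j\mid\mathcal F_j].$$
By Jensen's inequality and (\ref{eqmgf}),
$\E[e^{\lambda L_j}\mid\mathcal F_{j-1}]\le e^{C\lambda^2}$. Hence
$\E e^{\lambda(L-\mu(p))}\le e^{Cm\lambda^2}$ for $|\lambda|\le1/4$. Apply Markov's
inequality with $|\lambda|=\min\{1/4,\,s/(2Cm)\}$.
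\end{proof}

\end{document}
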